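# The Limits of Route Calibration: First-Failure Barriers and an $m\log\log m$ Discovery Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) with uniform edge priors can need $\exp(m\log m-O(m))$ rounds to try a reliable route of $m$ edges. Route-Calibrated Thompson Sampling (RC-TS) uses the prior $\mathrm{Beta}(1,\lambda/H)$, where $H$ bounds route length, and reduces this delay to a constant on a family with one competing route. We determine how much of this improvement survives on general graphs, for fixed $\lambda$ and under both semi-bandit and cascade feedback. We construct an acyclic graph with $O(m^5)$ edges and a constant optimality gap in which competing routes test edges of the optimal route until they first fail and then avoid them. For large $m$ and every valid $H$, RC-TS needs $e^{\Omega(m)}$ rounds to select the optimal route with high probability, and at least $(c\log m)^m$ rounds in expectation. We prove upper bounds of the same form on every graph. Hence, for fixed $\varepsilon$ and graphs with at most $m^6$ edges, the worst-case expected time to select an $\varepsilon$-optimal route is $\exp(m\log\log m+O(m))$. When the optimal route is unique and has a fixed gap, we also obtain logarithmic regret with an additive term of this order.

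## 1 Introduction

In reliable routing, a learner repeatedly chooses a path whose links must all succeed, without knowing their success probabilities. Component-wise TS draws one posterior sample per link and follows the path with the largest sampled product. With uniform priors, this product is tiny on a long unexplored route, and discovery can take factorial time (Zhang & Combes, 2021).

Anonymous (2027) traces this delay to unobserved edges that belong only to the target routes, and proposes RC-TS as a remedy. On a path-trap family with a single competitor, its expected discovery time is bounded independently of route length. That paper leaves open the case of several adaptive competitors, as well as regret guarantees on general graphs.

Several competitors create a different difficulty. Consider, informally, a route of constant reliability whose $m$ edges each fail with probability about $1/m$. Under RC-TS, an edge that has never failed costs almost nothing in the sampled log-score. An edge with one failure in $n$ observations costs about $1/n$. If all edges are observed $n\le m$ times, about $n$ of them fail and the total cost is a constant, as it should be.

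Now suppose competitors observe each edge until its first failure and then bypass it. For each $n\le m$, about one edge stops at time $n$. The total cost becomes $\sum_{n\le m}1/n\approx\log m$, and the route looks unreliable. We call this the *first-failure barrier*.

This suggests two questions. *Can a fixed network make RC-TS collect its own data in this way?* And *can any network do more damage?*

The answer to the first is yes, even when the target has no private edge and the gap is arbitrarily close to one. The answer to the second is no, up to a factor $C^m\,\mathrm{poly}(|E|)$. For fixed calibration $\lambda$ and fixed accuracy, our contributions are as follows.

1. We construct a graph on which, for large $m$, RC-TS has linear regret for $e^{\Omega(m)}$ rounds and expected discovery time at least $(c\log m)^m$ (Theorem 1).
2. We prove matching discovery bounds on every graph, and a regret bound when the optimum is unique with a fixed gap (Theorem 2). On polynomial-size graphs, calibration lowers the worst-case exponent from at least $m\log m$ to $m\log\log m$, and no further.
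3. Under cascade feedback, we show that the discovery bounds are unaffected by subdividing edges. They depend on the number of junctions along the optimal route rather than on its length (Corollary 2).

## 2 Related Work

**Reliable routing and calibrated priors.** Kveton et al. (2015) study product rewards with first-failure feedback. Sharon & Zhang (2026) apply uniform-prior TS to graph paths and report an instance on which it fails empirically. The closest work is Anonymous (2027), whose model and algorithm we adopt. Its guarantee for RC-TS covers one competitor, and its lower bounds concern the uniform prior.

**Exploration difficulty in combinatorial TS.** Wang & Chen (2018) and Zhang & Combes (2021) prove exponential and factorial lower bounds for uniform priors. These rely on prior pessimism, which calibration removes. The general upper bounds for that prior contain an additive term $\exp(\Theta(m\log m))$ at a fixed gap (Wang & Chen, 2018; Hüyük & Tekin, 2019; Perrault et al., 2020). We identify the corresponding term for the calibrated prior. Boosted Gaussian sampling (Zhang & Combes, 2024) and shared seeds (Jin et al., 2026) obtain polynomial guarantees by changing the sampling rule, and our lower bound does not apply to them.

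**Bias from adaptive data collection.** Nie et al. (2018) show that bandit algorithms bias sample means downward. Hamidi & Bayati (2020) add up many small biases to defeat Gaussian linear TS, using changing action sets. We borrow the idea of accumulating bias. Here the action set is the path set of one fixed graph, and the algorithm's own choices must both create the bias and preserve it.

**Proof techniques.** Our upper bound controls the inverse probability of an optimistic sample, following Agrawal & Goyal (2013). It treats censoring with the triggering-weighted smoothness inequality of Wang & Chen (2017). The new estimate is that the worst stopping point on an edge costs only a factor $O(\log m)$ in expectation.

## 3 Problem Formulation

Let $G=(V,E)$ be a directed graph with source $v_s$, goal $v_g$ and $d=|E|$ edges. A route is a simple path from $v_s$ to $v_g$. Edge $e$ succeeds with probability $p_e\in(0,1)$, independently across edges and rounds.

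**Reliability, discovery and regret.** Write $\mu(\pi)=\prod_{e\in\pi}p_e$, $\mu^\star=\max_\pi\mu(\pi)$ and $\Delta(\pi)=\mu^\star-\mu(\pi)$. If $\pi_t$ is selected in round $t$, define

$$\tau_\varepsilon=\inf\{t\ge1:\Delta(\pi_t)\le\varepsilon\},\qquad R(T)=\mathbb E\sum_{t\le T}\Delta(\pi_t).$$

We also study the truncated time $\tau_\varepsilon\wedge T=\min\{\tau_\varepsilon,T\}$. Its scale is set by

$$\ell_m(T)=\min\{\log m,\ (\log T)/m\},\qquad e^m\le T\le\infty.$$

**Feedback models.** Semi-bandit feedback reveals every edge of $\pi_t$. Cascade feedback reveals its edges in order, up to and including the first failure.

**Route-calibrated sampling.** Fix $\lambda>0$. Call $H$ *valid* if no route has more than $H$ edges, and put $b=\lambda/H$. For an edge with $S$ observed successes and $F$ observed failures, RC-TS draws $\tilde p_{e,t}\sim\mathrm{Beta}(1+S,b+F)$, independently across edges. It selects a maximizer of $\tilde\mu_t(\pi)=\prod_{e\in\pi}\tilde p_{e,t}$.

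**Outcome tapes.** Give each edge an independent tape of i.i.d. outcomes, and let its $n$th observation read the $n$th entry. This preserves the law of the process, because whether an edge is observed does not depend on its own current outcome. Given all tapes and the past, the current samples are still the independent Beta variables above.

## 4 First-Failure Barrier

### 4.1 A Network That Tests Edges Until They Fail

**Definition 1 (Probe trap).** Fix $0<p<\nu<1$ and $m\ge4$. The *spine* $\pi^\star$ has vertices $v_s=v_0,v_1,\dots,v_m=v_g$ and edges $f_i=(v_{i-1},v_i)$, each of reliability $\nu^{1/m}$. Add two hubs $a,z$ and the following parts. Every two-edge path has its own new midpoint.

| Part | Connection | Composition |
|---|---|---|
| Entry gate | $v_s\to a$ | $2m^5$ two-edge paths |
| Exit gate | $z\to v_g$ | $2m^5$ two-edge paths |
| Two bypasses | $a\to v_g$ and $v_s\to z$ | $m^2$ two-edge paths each |
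| Ramps | $a\to v_i$ and $v_i\to z$ | one edge each, for $1\le i<m$ |

The first edge of each gate path has reliability $p$. All other added edges are *near-perfect*, with reliability $1-e^{-m^2}$.

The graph is simple and acyclic, has $O(m^5)$ edges, and does not depend on $\lambda$ or $H$. Its longest route has $m+4$ edges. Every route except the spine crosses a gate and has reliability at most $p$. Let $\tau$ be the first round in which the spine is selected, so $\tau=\tau_\varepsilon$ for $\varepsilon<\nu-p$.

Unused gate paths look almost perfect to RC-TS. While they last, it regularly tries the routes through $a\to v_{i-1}\to v_i\to z$, each of which tests one spine edge. Once that edge fails, every competitor containing it is almost certainly beaten by one that takes a bypass.

### 4.2 A Discovery Bound Given the First Failures

Let $n_i$ be the position of the first failure on the tape of $f_i$. Put $y=p/16$, $\gamma=\min\{1/2,1/(8\lambda)\}$, and

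$$I=\{2\le i\le m-1:n_i\le m\},\qquad Q=\inf_{\theta>0}\ y^{-\theta}\prod_{i\in I}\frac{n_i}{n_i+\theta}.$$

**Proposition 1 (Posteriors freeze at the first failure).** On the probe trap, for $m\ge m_0(p,\lambda)$, every valid $H$, either feedback model and every real $0<T\le m^{\gamma m}$,

$$\Pr(\tau\le T\mid\text{spine tapes})\le TQ+e^{-m}.\tag{1}$$

*Proof sketch.* During the first $m^5$ rounds the spine is not selected, and each $f_i$ with $i\in I$ is observed exactly $n_i$ times. Competitors then stop observing these edges, while some competitor always scores at least $y$. Markov's inequality bounds the spine's chance of reaching $y$ by $Q$ per round. Appendix A.1 gives the proof. □

### 4.3 Discovery-Time and Regret Lower Bounds

**Theorem 1 (Discovery delay of RC-TS).** Fix $0<p<\nu<1$ and $\lambda>0$. There are $c>0$ and $m_0$, depending only on these parameters, such that the following hold on the probe trap for $m\ge m_0$, every valid $H$ and either feedback model.

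(a) $\Pr(\tau\le e^{cm})\le e^{-cm}$, and $R(T)\ge(\nu-p)T/2$ for $T\le e^{cm}$.

(b) For $e^m\le T\le\infty$,

$$\mathbb E[\tau\wedge T]\ge(c\,\ell_m(T))^m.$$

In particular, $\mathbb E[\tau]\ge(c\log m)^m$. For finite $T\ge e^m$, also $R(T)\ge(\nu-p)\big[(c\,\ell_m(T))^m-1\big]$.

*Proof sketch.* Each value $n_i=n\le m$ has probability of order $1/m$. Taking $\theta$ to be a small multiple of $m$ makes $\mathbb E Q$ exponentially small, which gives (a). With $\theta=m$, a first failure at time $n$ multiplies the waiting-time bound by about $m/n$. Each edge therefore contributes about $\sum_{n\le m}\frac1m\cdot\frac mn\approx\log m$ to the expectation. Appendix A.2 gives the proof. □

## 5 Route Calibration on General Graphs

Fix $\varepsilon\in(0,1)$ and an optimal route $\pi^\star$ with at most $m$ edges, where $m\ge3$. In this section and Appendix B, $C$ denotes a constant that depends only on $(\varepsilon,\lambda)$ and may change between occurrences. Call round $t$ *optimistic* if $\tilde\mu_t(\pi^\star)\ge\mu^\star-\varepsilon/2$.

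**Lemma 1 (Competitive tails at all observation counts).** Suppose $\mu^\star>\varepsilon$. There is a function $W\ge1$ of the tapes such that every round is optimistic with probability at least $1/W$, given the tapes and the past. For all $0<\eta\le1/2$, and for some $\eta_0$ with $1/(C\log m)\le\eta_0\le1/8$,

$$\mathbb E W^{1-\eta}\le(C/\eta)^m,\qquad \mathbb E W^{1+\eta_0}\le(C\log m)^m.\tag{2}$$

*Proof sketch.* Allow each edge a slightly larger failure probability $r$, of order at least $1/m$. Its posterior is least favorable just after a failure. After the $k$th failure, the relevant posterior tail is a p-value for failure rate $r$ and is at least $r^k$. Under that rate, its inverse has mean $O(k\log m)$. Changing back to the true rate makes the sum over $k$ converge. Appendix B.1 gives the proof. □

**Theorem 2 (Discovery and regret on every graph).** For every graph with an optimal route of at most $m$ edges, every valid $H$ and either feedback model, RC-TS satisfies the following.

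(a) $\Pr(\tau_\varepsilon>d^5C^m)\le e^{-m}$.

(b) $\mathbb E[\tau_\varepsilon\wedge T]\le d^5(C\ell_m(T))^m$ for $e^m\le T\le\infty$.

(c) If every route other than $\pi^\star$ has gap greater than $\varepsilon$, then for finite $T\ge e^m$,

$$R(T)\le Cd^4\log(dT)+d^5(C\ell_m(T))^m.$$

*Proof sketch.* An optimistic round either selects an $\varepsilon$-optimal route or has a fair chance of observing a poorly estimated edge. With high probability, the latter happens only $O(d^4\log(dT))$ times. Lemma 1 bounds the wait for that many optimistic rounds. Appendix B.2 gives the proof. □

Choosing $\nu-p>\varepsilon$ in Theorem 1 shows that the two theorems match.

**Corollary 1 (The $m\log\log m$ law).** Fix $\lambda>0$, $\varepsilon\in(0,1)$ and either feedback model. Take suprema over instances with at most $m^6$ edges and an optimal route of at most $m$ edges, each with any valid choice of $H$. As $m\to\infty$, uniformly in $T\ge e^m$,

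$$\log\sup\mathbb E[\tau_\varepsilon\wedge T]=m\log\ell_m(T)+O_{\varepsilon,\lambda}(m).$$

In particular, $\log\sup\mathbb E[\tau_\varepsilon]=m\log\log m+O_{\varepsilon,\lambda}(m)$. The worst-case median of $\tau_\varepsilon$ is $e^{\Theta(m)}$.

Every interior spine vertex of the probe trap is a junction. Under cascade feedback, length without junctions adds nothing to the bounds.

**Corollary 2 (Length-uniform discovery on every topology).** Suppose $G$ is obtained by subdividing the edges of a directed multigraph $\bar G$. Under cascade feedback, Theorem 2(a) and (b) hold for RC-TS run on $G$, with $m$ and $d$ counted in $\bar G$.

Appendix B.3 gives the proof.

## 6 Discussion and Conclusion

Calibration corrects the pessimism of unobserved edges. It does not correct the bias that arises when competitors decide where each edge's observations stop. In the worst case on polynomial-size graphs, this bias costs $e^{\Theta(m)}$ rounds in a typical run and $(\log m)^m e^{O(m)}$ rounds in expectation. The constant discovery time proved for one competitor therefore has no polynomial analogue on general graphs.

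These are asymptotic results for fixed $\lambda$ and $\varepsilon$. The threshold $m_0$ is large, and we make no claim about small benchmarks. We have not determined the $O(m)$ term in the exponent, the smallest graphs that show the barrier, or whether Corollary 2 holds under semi-bandit feedback.

## A Proofs for the First-Failure Barrier

Both appendices use the following Chernoff bound. If each of $n$ successive trials succeeds with conditional probability at least $\rho$, the probability of at most $n\rho/2$ successes is at most $e^{-n\rho/8}$.

### A.1 Proof of Proposition 1

Throughout, $m$ is large in terms of $(p,\lambda)$. Since $b\le\lambda/m$, we may assume $b\le1$ and $(21m^5)^b\le2$.

**Edge samples.** Call $D=1-\tilde p\sim\mathrm{Beta}(b+F,1+S)$ the *deficit* of an edge. It is stochastically increasing in $F$ and decreasing in $S$. For $x\in[0,1]$,

$$\Pr(D\le x)\ge x^b\quad\text{if }F=0,\qquad \Pr(D\le x)\le(3(S+1)x)^b\quad\text{for every }F.\tag{3}$$

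The first bound compares with $\mathrm{Beta}(b,1)$. For the second, take $F=0$ and drop the factor $(1-D)^S$ from the density. This gives $x^b\prod_{j=1}^S(1+b/j)\le(3(S+1)x)^b$.

For $i\in I$, call $f_i$ *frozen* when it has exactly $n_i$ observations. Its sample is then $\mathrm{Beta}(n_i,1+b)$, which is stochastically smaller than $\mathrm{Beta}(n_i,1)$. Hence a frozen edge satisfies

$$\Pr(D\le x)\le n_ix\le mx,\qquad \mathbb E\,\tilde p^{\,\theta}\le\frac{n_i}{n_i+\theta}.\tag{4}$$

**Setup.** Put $T_*=m^{\gamma m}\ge m^5$ and $x=m^{-1/(4b)}\le m^{-2\gamma m}$. Consider only rounds $t\le T_*$. Condition on the spine tapes. Condition also on no near-perfect edge having a failure among its first $T_*$ tape entries, which discards probability at most $dT_*e^{-m^2}$. The tapes of the first edges of gate paths are independent of this conditioning.

Call a two-edge path *good* in a round if both its deficits are at most $x$. By (3), paths with no observed failure are good independently, each with probability at least $x^{2b}=m^{-1/2}$.

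**Step 1: competitors avoid frozen edges.** In a given round, both bypasses contain a good path except with probability $2e^{-m^{3/2}}$. By (4), all frozen edges have deficit above $2x$ except with probability $2m^2x$. Discard these exceptions in every round.

Suppose a route other than the spine contains a frozen edge. If it visits $a$, its portion from $a$ to $v_g$ contains that edge and scores below $1-2x\le(1-x)^2$. Replacing this portion by a good bypass path strictly increases the score. Otherwise the route visits $z$, and the same argument applies to its portion from $v_s$ to $z$.

Such a route is therefore never selected. Up to the start of round $\tau$, each $f_i$ with $i\in I$ has at most $n_i$ observations.

**Step 2: no early discovery.** In each round $t\le m^5$, each gate has at least $m^5$ paths that have never been selected. Some entry-gate path is good except with probability $e^{-m^{3/2}}$. Followed by a good bypass path, it gives a competitor with score at least $1-4x$.

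The spine can then be selected only if all its deficits are at most $4x$. By (3), this has probability at most

$$(12m^5x)^{bm}\le(2m^{-1/4})^m.$$

Discarding these events for $t\le m^5$ gives $\tau>m^5$.

**Step 3: the edges in $I$ reach their first failures.** Fix $i\in I$ and a round $t\le m^5$ in which $f_i$ has fewer than $n_i$ observations. Put $u=1/(20m)$ and $x'=u^{1/b}$. Consider three events, which are independent given the past.

1. The edges $(a,v_{i-1})$, $f_i$ and $(v_i,z)$ have deficit at most $x'$.
2. Each gate has a path whose two deficits are at most $x'$.
3. Every other spine edge and ramp has deficit above $7x'$, and every bypass path has an edge with deficit above $7x'$.

By (3), the first event has probability at least $u^3$, and the second at least $1-2e^{-u^2m^5}\ge1/2$. Any given edge has deficit at most $7x'$ with probability at most $(21m^5)^bu\le2u$. So the third event fails with probability at most $3m(2u)+2m^2(2u)^2<1/2$.

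When all three hold, a seven-edge route through $a,v_{i-1},v_i,z$ scores at least $1-7x'$. Every route using a bypass, another ramp or another spine edge scores less. The selected route therefore passes through $a,v_{i-1},v_i,z$.

Under either feedback model, $f_i$ is then observed if the first gate edge succeeds. Thus the round observes $f_i$ with conditional probability at least $\rho=pu^3/4$.

Now $\rho m^5=pm^2/32000\ge2m$. Count a round as a success if it observes $f_i$ or if $f_i$ already has $n_i$ observations. By the Chernoff bound, every $f_i$ with $i\in I$ has at least $n_i$ observations after $m^5$ rounds, except with probability $me^{-\rho m^5/8}$.

**Step 4: some competitor always scores at least $y$.** Call an entry-gate path *steady* if every initial segment of its first edge's tape has success frequency at least $p/2$. The failure frequencies form a nonnegative reverse martingale with mean $1-p$. By the maximal inequality, a path is not steady with probability at most

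$$\frac{1-p}{1-p/2}\le1-\frac p2.$$

So at least $pm^5/2$ paths are steady, except with probability $e^{-pm^5/8}$.

The first edge of a steady path always has posterior mean $(1+S)/(1+b+S+F)\ge p/2$. Its sample is therefore at least $p/4$ with probability at least $p/4$. By (3), the second edge's sample is at least $1/2$ with probability at least $1/2$.

Given the tapes and the past, some entry-gate path thus scores at least $p/8$, except with probability $e^{-p^2m^5/16}$ per round. Appending a good bypass path gives a competitor with score at least $p/16=y$.

**Conclusion.** The discarded events have total probability at most

$$dT_*e^{-m^2}+T_*\big(3e^{-m^{3/2}}+2m^2x+e^{-p^2m^5/16}\big)+m^5(2m^{-1/4})^m+me^{-\rho m^5/8}+e^{-pm^5/8}.$$

Since $T_*x\le m^{-\gamma m}$, this is at most $e^{-m}$ for large $m$.

Outside these events, $\tau\le T$ requires a round $t\le T$ in which all $f_i$ with $i\in I$ are frozen and the spine scores at least $y$. By Markov's inequality, independence and (4), each round has this property with probability at most $Q$. A union bound proves (1). □

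### A.2 Proof of Theorem 1

The $n_i$ are independent. With $\beta=\nu(1-\nu)$, the inequality $1-\nu^{1/m}\ge(1-\nu)/m$ gives

$$\Pr(n_i=n)=(1-\nu^{1/m})\,\nu^{(n-1)/m}\ge\beta/m,\qquad1\le n\le m.\tag{5}$$

**High-probability delay.** Define $\sigma\in(0,1/2)$ by $\beta\log\frac1{2\sigma}=2(1+\log\frac1y)$. Take $\theta=\sigma m$, which is at least one for large $m$. Let $Y_i=n_i/(n_i+\theta)$ if $n_i\le m$, and $Y_i=1$ otherwise. By (5),

$$1-\mathbb EY_i\ge\beta\sigma\sum_{n=1}^m\frac1{n+\theta}\ge\beta\sigma\log\frac{m+1+\theta}{1+\theta}\ge\beta\sigma\log\frac1{2\sigma}.$$

Since $2(m-2)\ge m$,

$$\mathbb EQ\le y^{-\sigma m}\exp\Big(-2\sigma(m-2)\big(1+\log\tfrac1y\big)\Big)\le e^{-\sigma m}.$$

For $c\le\sigma/3$ and large $m$, Proposition 1 gives $\Pr(\tau\le e^{cm})\le e^{-2cm}+e^{-m}\le e^{-cm}$. Every round before $\tau$ costs at least $\nu-p$, which proves (a).

**Expected delay.** Let $h=\min\{\gamma\log m,(\log T)/m\}$. Then $h\ge\gamma\,\ell_m(T)$, and $h\ge1$ for large $m$. Let $A$ be the event that $me^{-h}\le n_i\le m$ for all $2\le i\le m-1$, and put

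$$Z=\frac{y^m}4\prod_{i=2}^{m-1}\frac m{n_i}.$$

On $A$ we have $Z\le e^{hm}\le\min\{T,m^{\gamma m}\}$. Choosing $\theta=m$ shows that $ZQ\le1/4$ on $A$. As $Z$ is determined by the spine tapes, Proposition 1 gives $\Pr(\tau>Z\mid\text{spine tapes})\ge1/2$ there. By independence and (5),

$$\mathbb E[\tau\wedge T]\ge\tfrac12\mathbb E[Z\mathbf 1_A]\ge\frac{y^m}8\Big(\beta\sum_{n=\lceil me^{-h}\rceil}^m\frac1n\Big)^{m-2}.$$

Because $me^{-h}\ge1$, the harmonic sum is at least $h-\log2\ge h/4$. Using $h^2\le2^m$, the right side is at least $(c\,\ell_m(T))^m$ for a suitable $c>0$. Finally, $R(T)\ge(\nu-p)(\mathbb E[\tau\wedge T]-1)$. This proves (b). □

## B Proofs for General Graphs

### B.1 Proof of Lemma 1

**Thresholds.** Put $\delta=\varepsilon/4$. For $e\in\pi^\star$, let

$$q_e=1-p_e,\qquad r_e=q_e+\delta p_e(q_e+1/m).$$

Then $1-r_e=p_e(1-\delta(q_e+1/m))>0$. Since $\sum_{e\in\pi^\star}q_e\le\log(1/\mu^\star)$,

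$$\prod_{e\in\pi^\star}(1-r_e)\ge\mu^\star-\delta\mu^\star\big(1+\log(1/\mu^\star)\big)\ge\mu^\star-\delta.\tag{6}$$

Also $\delta/m\le r_e\le2(q_e+1/m)$ and $p_e>\varepsilon$, so $(r_e-q_e)/r_e\ge\delta\varepsilon/2$. For $r\ge q$, the Bernoulli divergence satisfies $\mathrm{kl}(r,q)\ge(r-q)^2/(2r)$. Hence

$$\mathrm{kl}(r_e,q_e)/r_e\ge\kappa:=\delta^2\varepsilon^2/8.\tag{7}$$

**Separating data from prior.** The product of independent $\mathrm{Beta}(s,t)$ and $\mathrm{Beta}(s+t,t')$ variables is $\mathrm{Beta}(s,t+t')$. The sample of an edge with $n=S+F$ observations can therefore be generated as the independent product

$$\mathrm{Beta}(1+S,F)\cdot\mathrm{Beta}(1+n,b).\tag{8}$$

Call these the *data factor* and the *prior factor*. The data factor equals one if $F=0$.

Each prior factor stochastically dominates $\mathrm{Beta}(1,b)$, so it is at least $1-\delta/m$ with probability at least $(\delta/m)^b$. Since $b|\pi^\star|\le\lambda$, their product along $\pi^\star$ is at least $1-\delta$ with probability at least $(\delta/m)^\lambda$.

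Fix an edge and write $q,r$ for $q_e,r_e$. By the beta–binomial identity, its data factor is at least $1-r$ with probability

$$G_F(n)=\Pr(\mathrm{Bin}(n,r)\ge F).$$

Let $N_k$ be the position of the $k$th failure on its tape. As $G_0=1$ and $G_k$ is nondecreasing, this probability is always at least $1/W_e$, where

$$W_e=\sup_{k\ge1}\ 1/G_k(N_k).$$

Set $W=(m/\delta)^\lambda\prod_{e\in\pi^\star}W_e$. By (6), in every round the score of $\pi^\star$ is at least $(\mu^\star-\delta)(1-\delta)\ge\mu^\star-\varepsilon/2$ with conditional probability at least $1/W$.

**Moments.** The median of $\mathrm{Bin}(n,r)$ is at least $\lfloor nr\rfloor$ (Kaas & Buhrman, 1980). Thus $G_k(N_k)\ge1/2$ if $N_k\ge k/r$.

If $N_k<k/r$, the likelihood ratio of $N_k$ under failure rates $q$ and $r$ satisfies, by (7),

$$\Big(\frac qr\Big)^k\Big(\frac{1-q}{1-r}\Big)^{N_k-k}\le\exp\Big(-\frac kr\,\mathrm{kl}(r,q)\Big)\le e^{-\kappa k}.$$

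Write $\mathbb E_r$ for expectation under failure rate $r$, and put $U_k=G_k(N_k)$. For $0<s\le2$ we obtain

$$\mathbb EW_e^s\le4+\sum_{k\ge1}e^{-\kappa k}\,\mathbb E_rU_k^{-s}.\tag{9}$$

Under rate $r$, $G_k$ is the distribution function of $N_k$. Therefore $\Pr_r(U_k\le v)\le v$ for $v\in[0,1]$, and $U_k\ge G_k(k)=r^k$. Integrating the tail gives

$$\mathbb E_rU_k^{-(1-\eta)}\le1/\eta,\qquad\mathbb E_rU_k^{-1}\le1+k\log(m/\delta).$$

Take $\eta_0=\kappa/(2\log(m/\delta))$, so that $U_k^{-\eta_0}\le e^{\kappa k/2}$. Substitution in (9) yields $\mathbb EW_e^{1-\eta}\le C/\eta$ and $\mathbb EW_e^{1+\eta_0}\le C\log m$. The $W_e$ are independent and $(m/\delta)^{2\lambda}\le C^m$, which proves (2). □

### B.2 Proof of Theorem 2

If $\mu^\star\le\varepsilon$, then $\tau_\varepsilon=1$, and the hypothesis of (c) forces $\pi^\star$ to be the only route. Assume $\mu^\star>\varepsilon$. For an integer $T\ge2$ and a large constant $C_0(\varepsilon,\lambda)$, put

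$$\alpha=\frac\varepsilon{2d},\qquad L_T=\lceil C_0\alpha^{-2}\log(dT)\rceil,\qquad J_T=\lceil2dL_T/\alpha\rceil\le Cd^4\log(dT).$$

**Concentration.** Let $\mathcal A_T$ be the event that $|\tilde p_{e,t}-p_e|\le\alpha$ whenever $t\le T$ and $e$ has $n\ge L_T$ observations.

The posterior mean is within $(1+\lambda)/n\le\alpha/3$ of the empirical mean. Hoeffding's inequality controls the empirical mean for each $n\le T$. A $\mathrm{Beta}(s,s')$ variable is sub-Gaussian with variance proxy $1/(4(s+s'+1))$ (Marchal & Arbel, 2017), which controls the sample for each $t\le T$. Allowing a deviation of $\alpha/3$ in both gives

$$\Pr(\mathcal A_T^c)\le4dT\exp(-2L_T\alpha^2/9)\le T^{-2}.$$

**Informative rounds.** For $e\in\pi_t$, let $o_e$ be the product of the true reliabilities of the edges preceding it. Call the round *informative* if some $e\in\pi_t$ has fewer than $L_T$ observations and $o_e\ge\alpha$.

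Given the observed history and the selected route, an informative round observes such an edge with probability at least $\alpha$. At most $dL_T$ such observations are possible. Let $\mathcal B_T$ be the event that fewer than $J_T$ rounds are informative. The Chernoff bound, applied to the first $J_T$ informative rounds, gives $\Pr(\mathcal B_T^c)\le e^{-dL_T/4}\le T^{-2}$.

On $\mathcal A_T$, telescoping the product shows that a non-informative round $t\le T$ satisfies

$$\tilde\mu_t(\pi_t)-\mu(\pi_t)\le\sum_{e\in\pi_t}o_e(\tilde p_{e,t}-p_e)_+\le d\alpha=\varepsilon/2.$$

If this round is also optimistic, then $\Delta(\pi_t)\le\varepsilon$.

**Survival probability.** Condition on tapes with $W\le T/(2J_T)$. By Lemma 1 and the Chernoff bound, at least $J_T$ of the first $T$ rounds are optimistic, except with probability $e^{-J_T/4}\le T^{-2}$. Define

$$\phi(T)=\Pr\big(W>T/(2J_T)\big)+3T^{-2}.$$

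With probability at least $1-\phi(T)$, the event $\mathcal A_T$ holds and some round $t\le T$ is optimistic and non-informative. Hence

$$\Pr(\tau_\varepsilon>T)\le\phi(T).\tag{10}$$

Under the hypothesis of (c), that round selects $\pi^\star$. Every edge of $\pi^\star$ has $o_e\ge\mu^\star>\alpha$, so each already has $L_T$ observations. The event $\mathcal A_T$ then gives $\tilde\mu_T(\pi^\star)\ge\mu^\star-d\alpha$. In this case we also have

$$\Pr(\text{round }T\text{ is not optimistic})\le\phi(T).\tag{11}$$

**Summation.** For $s>0$ and $t\ge2$, Markov's inequality gives

$$\phi(t)\le\mathbb E[W^s]\Big(\frac{Cd^4\log(dt)}t\Big)^s+3t^{-2}.\tag{12}$$

Take $s=1/2$ and $t=d^5C_1^m$, where $C_1(\varepsilon,\lambda)$ is a large integer. Then (2), (10) and (12) prove (a).

We next show that, for $e^m\le T\le\infty$ and $\ell=\ell_m(T)$,

$$\sum_{2\le t\le T}\phi(t)\le d^5(C\ell)^m.\tag{13}$$

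If $T\le m^m$, use (12) with $s=1-\eta$ and $\eta=1/(2\ell)$. Then

$$\mathbb EW^s\le(C\ell)^m,\qquad\sum_{t\le T}t^{-s}\le T^\eta/\eta=2\ell e^{m/2},\qquad\log(dT)\le\log d+m\log m,$$

which gives (13).

If $T>m^m$, then $\ell=\log m$, and we use $s=1+\eta_0$. From $\log(dt)\le(4/\eta_0)(dt)^{\eta_0/4}$ we get

$$\sum_{t\ge2}\Big(\frac{\log(dt)}t\Big)^{1+\eta_0}\le\frac{16d^{\eta_0/2}}{\eta_0^2}\sum_{t\ge2}t^{-1-\eta_0/2}\le\frac{32d^{\eta_0/2}}{\eta_0^3}.$$

Since $4(1+\eta_0)+\eta_0/2\le5$ and $1/\eta_0\le C\log m$, the moment bound (2) again gives (13).

Summing (10) and applying (13) proves (b). For (c), on $\mathcal A_T\cap\mathcal B_T$ every suboptimal round up to $T$ is either informative or not optimistic. All gaps are at most one, so (11) gives

$$R(T)\le J_T+2T^{-1}+1+\sum_{t=2}^T\phi(t).$$

Together with (13), this proves (c). □

### B.3 Proof of Corollary 2

Consider the chain $e_1,\dots,e_k$ that replaces one edge of $\bar G$. Its successive attempts form an i.i.d. tape with success probability $\prod_jp_{e_j}$, independently of other chains.

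Under cascade feedback, $S_{e_j}=S_{e_{j+1}}+F_{e_{j+1}}$ at the start of every round. By the Beta product identity, the data factors in (8) multiply to a variable with law

$$\mathrm{Beta}\Big(1+S_{e_k},\ \sum_jF_{e_j}\Big).$$

This is exactly the data factor of the chain viewed as a single edge.

For the prior factors we use Lemma 1 of Anonymous (2027). It states that the product of $L$ independent $\mathrm{Beta}(1,b)$ variables with $Lb\le\lambda$ is at least $1-\delta$ with probability at least $\frac12\min\{1,\delta/(2\lambda)\}^\lambda$. By stochastic domination, the same holds for the prior factors along $\pi^\star$. Substituting this constant for $(\delta/m)^\lambda$ in Appendix B.1 proves our Lemma 1 with $m$ counted in $\bar G$.

The proofs of Theorem 2(a) and (b) use only the upper deviation in $\mathcal A_T$. A chain's sampled score is at most its data factor, and that factor obeys the same concentration estimate with $b=0$. When $F=0$, it simply equals the empirical mean. Those two proofs therefore apply with chains in place of edges. □
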